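# How far the ordering of d-connecting paths extends to binary variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaudhuri and Richardson ordered conditioning sets by the strength of the dependence they induce in a singly connected Gaussian DAG, and asked about other distributions. We answer this for strictly positive binary distributions, when dependence is measured by averaging over strata a continuous function of the $2\times2$ table that vanishes exactly at independence. The ordering holds in all models that are additive along the connecting path if and only if this function is concave on the chords and convex on the tangents of the independence surface. Among powers of the absolute correlation only the first qualifies, and among $f$-informations only total variation. In these models mutual information obeys the ordering up to a square root, and the square root is optimal. Admitting any one two-parent table with an interaction, or one three-valued vertex on the path, leaves no valid measure.

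## 1 Introduction

The d-separation criterion says whether two variables can be dependent, but not how strongly. For singly connected Gaussian DAGs, Chaudhuri and Richardson [5] gave a graphical relation $S\prec T$ on conditioning sets that implies $\rho^2_{AC|S}\le\rho^2_{AC|T}$. Their discussion asks whether this extends to other distributions.

Later work has mostly stayed with covariance matrices. Chaudhuri [4] derived such inequalities from conditional independences in general Gaussian vectors. He noted that outside the Gaussian family they do not transfer to mutual information. Peña [10] factorized partial covariances along the path. For discrete variables, Chickering and Meek [6] gave counterexamples involving mutual information, and Nguyen, Dafoe and Ogburn [9] computed collider bias in several small binary graphs. These results do not say whether the ordering itself fails for binary variables, or whether mutual information is the wrong measure.

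In a Gaussian model the conditional correlation is the same in every stratum, so $|\rho|$, $\rho^2$ and mutual information all rank conditioning sets alike. For binary variables they do not. In positive binary models that are additive along the path, we show the following.

* A geometric condition characterizes the stratum-averaged measures that obey the ordering (Theorem 1).
* The mean absolute correlation, covariance and risk difference obey it. No other power of the absolute correlation does, nor any differentiable measure, nor any function of the odds ratio (Theorem 2).
* If $S\prec T$ then $I(A;C|S)\le I(A;C|T)^{1/2}$, and the exponent cannot be raised (Theorem 3).

Theorem 4 shows that additivity cannot be relaxed by even one two-parent table.

We use the geometry of $2\times 2$ tables described by Fienberg and Gilbert [7], and Blackwell's link between informativeness and convexity [2]. Product formulas for conditional covariances like the one in Section 5 appear in [1] for symmetric binary trees and in [9] for colliders. The characterizations of dependence measures in [3, 8] concern processing the dependent variables themselves, whereas here the conditioning set varies.

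Section 2 gives definitions and Section 3 the basic examples. Section 4 describes the ordering, and Section 5 the effect of conditioning on one more vertex. The main theorems are in Section 6, and their limits are in Section 7. The proofs for Section 3 and for Theorem 4 are in the Appendix.

## 2 Some definitions

**Tables.** Let $\mathcal T$ be the set of $2\times2$ matrices with positive entries summing to one, viewed as laws of a binary pair $(A,C)$. A table $P$ has coordinates $(p,q,\delta)$, where
$$p=P(A=1),\qquad q=P(C=1),\qquad \delta=\det P=\operatorname{Cov}(A,C).$$
Put $v_A=p(1-p)$, $v_C=q(1-q)$ and $\rho=\delta/\sqrt{v_Av_C}$. The *independence surface* is $\mathcal I=\{P\in\mathcal T:\delta=0\}$.

On a line in $\mathcal T$ we have $p=p_0+\alpha t$ and $q=q_0+\beta t$. Since $\delta=P_{11}-pq$, the covariance is a polynomial in $t$ of degree at most two, with $t^2$ coefficient $-\alpha\beta$.

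A *chord* is a segment joining two points of $\mathcal I$. It has the form
$$\big(p_0+\alpha t,\ q_0+\beta t,\ \alpha\beta\,t(1-t)\big),\qquad 0\le t\le1. \tag{1}$$
A *tangent segment* is a segment in $\mathcal T$ on which $\delta$ is plus or minus the square of an affine function. Its line touches the quadric $\delta=0$, possibly outside $\mathcal T$ or at infinity.

**Measures.** A *measure* is a continuous function $\phi:\mathcal T\to[0,\infty)$ that vanishes exactly on $\mathcal I$. For a set $S$ of variables other than $A$ and $C$, put
$$D_\phi(S)=\sum_s P(S=s)\,\phi\big(P(A,C\mid S=s)\big).$$
When $\phi$ is mutual information, $D_\phi(S)=I(A;C|S)$. Logarithms are natural.

**Models.** A *model* is a strictly positive distribution of $\{0,1\}$-valued variables that factorizes according to a DAG whose skeleton is a tree. Let $A=X_1,\dots,X_n=C$ be the path from $A$ to $C$. The model is *additive* if, for each $i$,
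$$P(X_i=1\mid \text{parents})=\sum_{j:\,X_j\to X_i}b_{ij}X_j+g_i(W_i), \tag{2}$$
where $W_i$ lists the parents of $X_i$ off the path and $g_i$ is arbitrary. The conditional tables of vertices off the path are unrestricted. Additive models include all linear probability models, and all models in which each path vertex has at most one parent.

We allow edges that have no effect. Excluding them would change none of our results, because $D_\phi$ is continuous in the parameters.

## 3 Canonical examples

The following graphs are versions of those in Lemmas 3.1, 3.2 and 3.4 of [5]. Write $B=\{B_1,B_2\}$.

| Graph | Path | Other edges |
|---|---|---|
| $G_1$ | $A\leftarrow X\to C$ | $X\to Z'\to Z$ |
| $G_2$ | $A\to X\leftarrow C$ | $X\to Z'\to Z$, $\ X\to B_1$, $\ X\to B_2$ |
| $G_3$ | $A\to X\to C$ | $Z\to Z'\to X$, $\ X\to B_1$, $\ X\to B_2$ |

**Lemma 3.1.** *If $D_\phi(Z')\le D_\phi(Z)$ in every model on $G_1$, then $\phi$ is concave on every chord.*

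**Lemma 3.2.** *Suppose $D_\phi(B,Z)\le D_\phi(B,Z')$ in every additive model on $G_2$, on $G_3$, and on $G_3$ with $A$ and $C$ exchanged. Then $\phi$ is convex on every tangent segment.*

In a Gaussian model on $G_1$, conditioning nearer to $X$ weakens the dependence. For the two measures used in [5], it can strengthen the dependence in a binary model by an unbounded factor.

**Lemma 3.3.** *Let $\phi$ be $\rho^2$ or mutual information. For each $0<\eta<1/2$ there is a model on $G_1$ with*
$$D_\phi(Z')\ge\eta/32\qquad\text{and}\qquad 0<D_\phi(Z)\le16\eta^2 .$$

## 4 The ordering on conditioning sets

The *foot* of a vertex $z\notin\{A,C\}$ is the path vertex closest to it. Following [5], $z$ has *type c* if its foot is a collider on at least one of the paths $A$–$C$, $A$–$z$ and $C$–$z$. Otherwise it has *type nc*. We write $S=S_c\cup S_{nc}$ accordingly.

Say that $z'$ *screens* $z$ if $z'=z$, or if $z'$ is a non-collider on both the $A$–$z$ path and the $C$–$z$ path. Define $S\preceq T$ to mean that

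1. every vertex of $T_{nc}$ is screened by a vertex of $S$, and
2. every vertex of $S_c$ is screened by a vertex of $T$.

The relation $\prec$ of [5] is narrower. It admits only vertices joined to their foot by a collider-free path. It divides type c into two classes, according to whether or not the foot is a collider on one of $A$–$z$ and $C$–$z$. Call $z'$ *nearer* than $z$ if it lies on both of these paths, allowing $z'=z$. Within each of the three classes, keep only the nearest members of $S$ and of $T$.

Then $S\prec T$ requires two things in class nc. Each kept member of $T$ must have a nearer kept member of $S$, and each kept member of $S$ must be nearer than some kept member of $T$. The same is required in the other two classes with $S$ and $T$ exchanged.

A nearer vertex of the same class screens $z$. If it lies strictly between $z$ and the foot, this holds because that path has no colliders. If it is the foot, it follows from the definition of the classes. Hence $S\prec T$ implies $S\preceq T$. Every pair of sets compared in Sections 3 and 7 satisfies $\prec$.

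## 5 Some facts about additive models

**Lemma 5.1.** *Let $\phi$ be concave on chords and convex on tangent segments. In an additive model, let $z\notin S\cup\{A,C\}$.*

*(a) If a vertex of $S$ screens $z$, then $D_\phi(S\cup z)=D_\phi(S)$.*

*(b) If $z$ has type nc, then $D_\phi(S\cup z)\le D_\phi(S)$.*

*(c) If $z$ has type c, then $D_\phi(S\cup z)\ge D_\phi(S)$.*

*Proof.* In (a), $S$ d-separates $z$ from $\{A,C\}$, so no table changes.

For the other parts, divide the vertices with foot $X_i$ into two sets. The set $U_i$ contains those whose path to $X_i$ ends with an arrow into $X_i$. The set $L_i$ contains the others, including $X_i$. A vertex of $L_i$ has type c exactly when $X_i$ is a collider on the path. A vertex of $U_i$ has type c exactly when $X_i$ has a parent on the path.

Fix a value $s$ of $S$. Let $E_i$ and $E_i'$ be the events that $S\cap U_i$ and $S\cap L_i$ agree with $s$, and put
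$$l_i(x)=P(E_i'\mid X_i=x),\qquad m_i=P(E_i),\qquad r_i=E[g_i(W_i)1_{E_i}].$$
For values $y$ of the parents of $X_i$ on the path, put
$$k_i(1|y)=r_i+m_i\sum_jb_{ij}y_j,\qquad k_i(0|y)=m_i-k_i(1|y).$$
Summing out the vertices off the path gives
$$M(x_1,x_n):=P(A=x_1,C=x_n,S=s)=\sum_{x_2,\dots,x_{n-1}}\ \prod_{i=1}^n k_i(x_i\mid\cdot)\,l_i(x_i). \tag{3}$$

Let $X_i$ be the foot of $z$. Set $\theta=(l_i(0),l_i(1))$ if $z\in L_i$, and $\theta=(m_i,r_i)$ if $z\in U_i$. Then $M=M(\theta)$ is linear in $\theta$. Adding the condition $z=j$ changes only $\theta$, replacing it by some $\theta_j$, and $\theta_0+\theta_1=\theta$.

Let $P_j\in\mathcal T$ be $M(\theta_j)$ normalized to sum to one. The table in stratum $s$ is the mixture of $P_0$ and $P_1$ with weights $P(z=j\mid s)$. It therefore suffices to show that $\phi$ is concave on $[P_0,P_1]$ in case (b), and convex there in case (c).

(b) Here $X_i$ is not a collider, and $\theta$ enters (3) only through a nonnegative factor $w(x_i)$, equal to $l_i$ or $k_i$. Once $x_i$ is fixed, each remaining factor involves only one side of the path. Thus
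$$M(\theta)=w(0)N_0+w(1)N_1,$$
where $N_0$ and $N_1$ are nonnegative, have rank at most one, and do not depend on $\theta$.

If either matrix is zero, then $P_0=P_1$. Otherwise $P_0$ and $P_1$ lie on the segment between two product tables, which may have zero entries. That segment is a limit of chords, so $\phi$ is concave on $[P_0,P_1]$ by continuity.

(c) Sum out the colliders in (3), no two of which are adjacent. This writes $M$ as a product of $2\times2$ matrices of three kinds:

* diagonal matrices holding $l_j$ when $X_j$ is not a collider, or $k_j$ when $X_j$ has no parent on the path;
* the matrix $k_j(x|y)$, or its transpose, when $X_j$ has one parent on the path;
* the matrix $f_j(y,y')=\sum_xk_j(x|y,y')l_j(x)$ when $X_j$ is a collider.

Because $z$ has type c, the pair $\theta$ occurs in just one factor, which is of the second or third kind. Direct calculation gives, respectively,
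$$\det k_i=b\,m_i^2,\qquad \det f_i=-bb'\,m_i^2\,\big(l_i(1)-l_i(0)\big)^2,$$
where $b$ and $b'$ are the coefficients in (2). In every case $\det M(\theta)$ is a constant times the square of a linear form in $\theta$. Hence $[P_0,P_1]$ is a tangent segment. □

## 6 The main theorems

**Theorem 1.** *For a measure $\phi$ the following are equivalent.*

*(i) $D_\phi(S)\le D_\phi(T)$ whenever $S\prec T$ in an additive model.*

*(ii) $D_\phi(S)\le D_\phi(T)$ whenever $S\preceq T$ in an additive model.*

*(iii) $\phi$ is concave on every chord and convex on every tangent segment.*

*Proof.* Section 4 shows that (ii) implies (i), and Lemmas 3.1 and 3.2 show that (i) implies (iii). Assume (iii) and let $S\preceq T$. Applying Lemma 5.1 one vertex at a time gives
$$D_\phi(S)=D_\phi(S\cup T_{nc})\le D_\phi(S_c\cup T_{nc})\le D_\phi(S_c\cup T)=D_\phi(T).\qquad\square$$

Call such a measure *valid*. The next theorem applies the criterion to the usual measures of association. An *$f$-information* is a measure of the form $\sum_{a,c}p_aq_c\,f\big(P_{ac}/(p_aq_c)\big)$, where $p_a$ and $q_c$ are the margins, $f$ is convex on $(0,\infty)$, and $f(1)=0$.

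**Theorem 2.**

*(a) The measure $|\delta|/(v_A^{\,j}v_C^{\,k})$ is valid whenever $j,k\ge0$ and $j+k\le1$. This includes the absolute covariance, risk difference and correlation.*

*(b) A valid measure is not differentiable at any point of $\mathcal I$.*

*(c) For $r>0$, the measure $|\rho|^r$ is valid if and only if $r=1$, and $|\delta|^r$ is valid if and only if $1/2\le r\le1$.*

*(d) The valid $f$-informations are exactly the positive multiples of the total variation distance $2|\delta|$ from the product of the margins.*

*(e) No function of the odds ratio is a valid measure.*

*Proof.* (a) A weighted geometric mean of nonnegative concave functions is concave. Hence the denominator is positive and concave on $\mathcal T$. On a tangent segment the numerator is the square of an affine function. Since $x^2/y$ is jointly convex and nonincreasing in $y>0$, the ratio is convex there.

Now take a chord (1) with $\alpha\beta\ne0$, and put $p_1=p_0+\alpha$. On this chord $|\delta|$ is concave, and $|\delta|/v_A$ is a positive multiple of
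$$\frac{(p-p_0)(p_1-p)}{p(1-p)}=1-\frac{p_0p_1}{p}-\frac{(1-p_0)(1-p_1)}{1-p},$$
which is concave. Likewise $|\delta|/v_C$ is concave. Our measure is a weighted geometric mean of these three functions. If $\alpha\beta=0$, it vanishes on the chord.

(b) From any point of $\mathcal I$, take a chord $P_t$ that leaves $\mathcal I$. Concavity gives $\phi(P_t)\ge2t\,\phi(P_{1/2})$ for $t\le1/2$, and $\phi(P_{1/2})>0$. But a function differentiable at an interior minimum has zero derivative there.

(c) Exponents $r>1$ are excluded by (b). For $r\le1$, the function $(t(1-t))^r$ is concave, while $|t|^{2r}$ is convex exactly when $r\ge1/2$. This settles $|\delta|^r$.

For $|\rho|^r$, consider the tangent line $(\eta+t,\eta+t,-t^2)$, which lies in $\mathcal T$ for $0\le t<(1-\eta)/2$. On it, $|\rho|\to t/(1-t)$ as $\eta\downarrow0$. Validity therefore makes $(t/(1-t))^r$ convex on $(0,1/2)$, which forces $r\ge1$. The case $r=1$ is in (a).

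(d) Fix $q\neq q'$ in $(0,1)$. Take the chord from $(\eta,q,0)$ to $(1/2,q',0)$ and set $t=2\eta s$, with $s\ge0$. As $\eta\downarrow0$,
$$p/\eta\to1+s,\qquad P(C=1\mid A=1)\to\frac{q+sq'}{1+s},\qquad \delta/\eta\to(q'-q)s .$$
Put $h(x)=qf(x/q)+(1-q)f\big((1-x)/(1-q)\big)$. Treating the rows $A=1$ and $A=0$ separately, we obtain
$$\phi/\eta\ \longrightarrow\ (1+s)\,h\Big(\frac{q+sq'}{1+s}\Big)+s\,|q'-q|\,\big(f'(1+)-f'(1-)\big).$$

If $\phi$ is valid, this limit is concave in $s$. It is also convex, because its first term is a perspective of the convex function $h$. So it is affine, and $h$ is affine between $q$ and $q'$. Both convex summands of $h$ are then affine there.

Since $q$ and $q'$ are arbitrary, $f$ is affine on $(0,1]$ and on $[1,\infty)$. Thus $f(x)=c|x-1|+c'(x-1)$ and $\phi=4c|\delta|$. The converse follows from (a).

(e) Suppose $\phi=h(\mathrm{OR})$ is valid. Then $h$ is continuous and vanishes only at $1$. On the chord from $(\eta,\eta,0)$ to $(1/2,1/2,0)$, the odds ratio tends to $4/t-3$ as $\eta\downarrow0$. So $h(4/t-3)$ is nonnegative and concave on $(0,1)$, and $h$ is bounded on $[1,\infty)$.

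On the tangent line $\big(\eta(1+s),\,1-\eta(1+s),\,\eta^2s^2\big)$, the odds ratio tends to $(1+s)^2/(1+2s)$. So $h\big((1+s)^2/(1+2s)\big)$ is convex on $[0,\infty)$. It is zero at $0$ and positive elsewhere, so it is unbounded. This is a contradiction. □

Although $\rho^2$ and mutual information are not valid, comparison with valid measures gives the exact order of their failure.

**Theorem 3.** *Let $\phi$ be $\rho^2$ or mutual information. If $S\preceq T$ in an additive model, then*
$$D_\phi(S)\le\sqrt{D_\phi(T)}.$$
*There are models on $G_1$ with $S\prec T$, with $D_\phi(T)$ positive and arbitrarily small, and with $D_\phi(S)\ge\sqrt{D_\phi(T)}/128$.*

*Proof.* The second statement is Lemma 3.3. For $\rho^2$, Theorem 2(a) and Jensen's inequality give
$$D_{\rho^2}(S)\le D_{|\rho|}(S)\le D_{|\rho|}(T)\le\sqrt{D_{\rho^2}(T)}.$$

For mutual information $I$, let $\Delta=\delta/v_A$ be the risk difference. The measure $\psi=|\Delta|\sqrt{v_A}$ is valid by Theorem 2(a). We claim that, for every table,
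$$2\psi^2\le I\le\sqrt2\,\psi. \tag{4}$$
Pinsker's inequality, applied in each row, gives $I\ge2\operatorname{Var}(E[C|A])=2\psi^2$.

For the upper bound, the channel from $A$ to $C$ is a mixture of a noiseless channel, with weight $|\Delta|$, and a channel that ignores $A$. Mutual information is convex in the channel, so $I\le|\Delta|H(A)$. The inequality $\log(1/p)\le(1-p)/\sqrt p$ gives
$$H(A)\le\sqrt{v_A}\,\big(\sqrt{1-p}+\sqrt p\big)\le\sqrt{2v_A},$$
which proves (4). Therefore
$$D_I(S)\le\sqrt2D_\psi(S)\le\sqrt2D_\psi(T)\le\sqrt{2D_{\psi^2}(T)}\le\sqrt{D_I(T)}.\qquad\square$$

## 7 Interactions and a third state

One might hope that a well chosen measure tolerates small interactions, or those of a special form such as noisy-OR. Fix any $F:\{0,1\}^2\to(0,1)$ whose interaction
$$\gamma=F(0,0)+F(1,1)-F(0,1)-F(1,0)$$
is nonzero. An *$F$-model* is a model on one of the following graphs with $P(X=1\mid Y_1,Y_2)=F(Y_1,Y_2)$. Every vertex other than $X$ has at most one parent.

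| Graph | Path | Other edges |
|---|---|---|
| $G_4$ | $A\leftarrow Y_1\to X\leftarrow Y_2\to C$ | $X\to Z'\to Z$ |
| $G_5$ | $A\leftarrow Y_1\to X\to C$ | $Z\to Z'\to Y_2\to X$, $\ X\to B_1$, $\ X\to B_2$ |

**Theorem 4.** *Let $F$ be any such table.*

*(a) No measure satisfies both $D_\phi(Z')\le D_\phi(Z)$ in all models on $G_1$ and $D_\phi(Z)\le D_\phi(Z')$ in all $F$-models on $G_4$.*

*(b) No valid measure satisfies $D_\phi(B,Z)\le D_\phi(B,Z')$ in all $F$-models on $G_5$.*

Part (a) says that the two intuitive rules of [5], for blocking a non-collider and for opening a collider, are incompatible at every non-additive two-parent collider. For example, no measure obeys the ordering in all logistic models, since these include every one-parent table.

A third state is equally fatal. On $G_1$, let $X$ take the values $0,1,2$ while the other variables stay binary, and set
$$P(A=1|X)=(\tfrac14,\tfrac12,\tfrac34),\qquad P(C=1|X)=(\tfrac14,\tfrac34,\tfrac12).$$
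When $X$ has law $\pi$, we have $\delta=(2\pi_0\pi_1+2\pi_0\pi_2-\pi_1\pi_2)/16$. Let the two values of $Z'$ be equally likely, and let them give $X$ the conditional laws $(1,2,7)/10$ and $(1,7,2)/10$. Then $\delta=1/400$ in both strata.

Let $Z$ be $Z'$ flipped with probability $1/5$. The conditional laws given $Z$ are $(1,3,6)/10$ and $(1,6,3)/10$, and both have $\delta=0$. So $A$ and $C$ are independent given $Z$ but dependent given $Z'$, although $\{Z'\}\prec\{Z\}$.

## 8 Discussion

The whole ordering of [5] carries over to additive binary models once the squared correlation is replaced by the mean absolute correlation. Any valid measure must be non-differentiable at independence. A search procedure that ranks conditioning sets by mutual information or $\chi^2$ can therefore rely only on the square-root bound of Theorem 3.

Theorems 1, 2 and 4 concern averages over strata, and leave open other ways of combining strata. The three-state example applies to any nonnegative index that vanishes exactly under conditional independence. We do not claim that $\preceq$ is the largest relation respected by the valid measures.

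## 9 Appendix

We use two constructions for a binary vertex $X$.

**Splitting.** Suppose $P(X=1)=x=\lambda x'+(1-\lambda)x''$, with $\lambda,x',x''\in(0,1)$. Give $X$ a child $Z'$ with
$$P(Z'=1|X=1)=\lambda x'/x,\qquad P(Z'=1|X=0)=\lambda(1-x')/(1-x).$$
Then $Z'$ yields the posteriors $x'$ and $x''$ with probabilities $\lambda$ and $1-\lambda$.

**Isolating a stratum.** Given $l_0,l_1\in(0,1)$ and a small $\eta>0$, set
$$P(B_1=1|X=0)=1-l_0,\qquad P(B_2=1|X=1)=1-l_1,$$
$$P(B_1=1|X=1)=P(B_2=1|X=0)=\eta.$$
As $\eta\downarrow0$, the event $B=00$ has likelihood $(l_0,l_1)$, the events $10$ and $01$ reveal $X$, and the probability of $11$ tends to zero. In each use below, all stratum tables lie in the convex hull of finitely many points of $\mathcal T$ that do not depend on $\eta$. Inequalities for $D_\phi$ therefore pass to the limit, and we take $\eta=0$.

**Proof of Lemma 3.1.** Let $P_t$ be a chord. Use its endpoints $P_0$ and $P_1$ as the laws of $(A,C)$ given $X=0$ and $X=1$, so that a posterior $x$ gives the table $P_x$. Split $x$ into $x'$ and $x''$, and take $Z$ independent of $Z'$. The hypothesis becomes $\lambda\phi(P_{x'})+(1-\lambda)\phi(P_{x''})\le\phi(P_x)$. Continuity covers the endpoints. □

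**Proof of Lemma 3.2.** Subsegments of tangent segments are tangent. So it suffices to prove, for each tangent segment $[P,Q]$ with $P\ne Q$ and each $0<\lambda<1$, that
$$\phi(\lambda P+(1-\lambda)Q)\le\lambda\phi(P)+(1-\lambda)\phi(Q). \tag{5}$$
This is trivial if $\delta$ vanishes on the segment, so we may assume $\det P\ne0$.

On the linear span of $P$ and $Q$, the determinant equals $\pm\ell^2$ for a linear form $\ell$. Put $\mu=\ell(Q)/\ell(P)$ and $R=Q-\mu P$. Then $R$ is nonzero and singular, say $R=uv^\top$. Also $\det(P+sR)=\det P$ for all $s$, so $v^\top P^{-1}u=0$. In each case below, $Z$ is taken independent of all other variables.

*Case 1: $v_0v_1<0$.* The vector $y=P^{-1}u$ is orthogonal to $v$. After rescaling $u$ and $v$, we may assume $y_0,y_1>1$. Then $u=Py$ is positive. Also $Qy=\mu u$, so $\mu>0$. The matrices
$$K_0=\operatorname{diag}(u)^{-1}P\operatorname{diag}(y),\qquad K_1=\mu^{-1}\operatorname{diag}(u)^{-1}Q\operatorname{diag}(y)$$
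are positive and row-stochastic, and the two rows of $K_1-K_0$ are equal. Hence $P(X=x\mid A=a,Z'=z)=K_z(a,x)$ is an additive table on $G_3$.

Let $P(A=a)$ be proportional to $u_a$. Let $C$ be $X$ flipped with probability $\zeta$, with transition matrix $N_\zeta$. Isolate a stratum with $l_x=1/y_x$. The strata that reveal $X$ contribute zero to $D_\phi$.

Within $B=00$, the two values of $Z'$ give the tables $PN_\zeta$ and $QN_\zeta$, with weights in the ratio $P(Z'=0):P(Z'=1)/\mu$. Choose this ratio to be $\lambda:(1-\lambda)$. The hypothesis gives (5) for $PN_\zeta$ and $QN_\zeta$. Now let $\zeta\downarrow0$.

*Case 2: $v_0v_1=0$.* We may take $y=P^{-1}u\ge0$. Choose positive vectors $y^{(n)}\to y$, and vectors $v^{(n)}\to v$ with $v^{(n)}\perp y^{(n)}$. For large $n$, Case 1 applies to $P$ and the normalization of $\mu P+Py^{(n)}v^{(n)\top}$. These tables converge to $Q$, which gives (5).

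If $u_0u_1\le0$, the same two arguments apply with $A$ and $C$ exchanged.

*Case 3: $u_0u_1>0$ and $v_0v_1>0$.* Now $R$ normalizes to a point $P_*=(p,q,0)\in\mathcal I$ on the line through $P$ and $Q$. Since $\delta$ has a double zero there, the line is $P_t=(p+\alpha t,q+\beta t,-\alpha\beta t^2)$. Comparing margins and covariances shows that
$$P_t(a,c)=P_*(a,c)\Big[1+t\alpha\frac{a-p}{p(1-p)}+t\beta\frac{c-q}{q(1-q)}\Big].$$
Choose $t_0<0<t_1$ so that $P_{t_0},P_{t_1}\in\mathcal T$ and $[P,Q]$ lies strictly between them. Define $m$ by $mt_1+(1-m)t_0=0$.

On $G_2$, let $(A,C)$ have law $P_*$, and put $P(X=1|a,c)=mP_{t_1}(a,c)/P_*(a,c)$. This table is additive, and its complement $(1-m)P_{t_0}/P_*$ is positive. The laws of $(A,C)$ given $X=0$ and $X=1$ are $P_{t_0}$ and $P_{t_1}$.

Isolate a stratum, choosing $l_1/l_0$ so that its table is $\lambda P+(1-\lambda)Q$. Choose $Z'$ to split that stratum into $P$ and $Q$. Conditioning on $Z'$ changes nothing in the strata that reveal $X$, so the hypothesis gives (5). □

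**Proof of Lemma 3.3.** Let $P(X=1)=\eta$, and let $Z'$ be $X$ flipped with probability $\eta$. Let each of $A$, $C$ and $Z$ be its parent flipped with probability $1/4$. A posterior $x$ for $X$ gives $\delta=x(1-x)/4$ and $v_A,v_C\ge3/16$.

The event $Z'=1$ has probability $2\eta(1-\eta)\ge\eta$ and gives $x=1/2$. There $\rho^2=1/16$, and $I\ge1/32$ by (4). Either value of $Z$ gives $0<x\le3\eta$, so $0<\rho\le4\eta$. Finally $I\le\rho^2$, since $\rho^2$ is the $\chi^2$ divergence from the product of the margins. □

For Theorem 4 we magnify a neighbourhood of the uniform table. Put
$$R_\varepsilon(a,b,d)=(\tfrac12+\varepsilon a,\ \tfrac12+\varepsilon b,\ \varepsilon^2d),\qquad \Phi_\varepsilon(d)=\phi(R_\varepsilon(0,0,d)).$$
By (1), any fixed curve $(a_0+\alpha x,\,b_0+\beta x,\,\alpha\beta x(1-x))$ with $0\le x\le1$ is mapped by $R_\varepsilon$ to a chord once $\varepsilon$ is small. The next lemma shows that, at this scale, the measure depends only on the covariance.

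**Lemma 9.1.** *Let $\phi$ be a measure that is concave on chords. For fixed $a,b$ and $d>0$, we have $\phi(R_\varepsilon(a,b,d))/\Phi_\varepsilon(d)\to1$ as $\varepsilon\downarrow0$.*

*Proof.* Consider two points with third coordinate $d$ whose first two coordinates differ by $(e,e')$, where $h=ee'>0$. Put
$$\theta=\tfrac12\sqrt{h/(4d+h)},\qquad (\alpha,\beta)=(e,e')/(2\theta).$$
Then $\alpha\beta(\frac14-\theta^2)=d$, so the two points lie at $x=\frac12\pm\theta$ on one of the curves above. For a nonnegative concave function on $[0,1]$, the values at these points differ by a factor of at most $(1+2\theta)/(1-2\theta)$. This factor tends to $1$ as $h\to0$.

Write $(a,b)=\lambda_1(1,\eta)+\lambda_2(\eta,1)$. This joins $(0,0,d)$ to $(a,b,d)$ in at most two such steps, with $h=\lambda_j^2\eta$. The $\lambda_j$ stay bounded as $\eta\downarrow0$. Let $\varepsilon\downarrow0$, and then let $\eta\downarrow0$. □

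We will also use the chord $R_\varepsilon(Lx,Lx,L^2x(1-x))$ for a large fixed $L$. Its rescaled covariance first reaches a given $d>0$ at a point $x_L(d)$, and $x_L(d)\sim d/L^2$ as $L\to\infty$. Below, $o(1)$ refers to $\varepsilon\downarrow0$.

**Proof of Theorem 4(a).** Suppose $\phi$ satisfies both inequalities. By Lemma 3.1 it is concave on chords. With $u_j=P(Y_j=1)$, write
$$F=m+a_1(Y_1-u_1)+a_2(Y_2-u_2)+\gamma(Y_1-u_1)(Y_2-u_2).$$
Here $a_1$ is affine in $u_2$ and $a_2$ is affine in $u_1$, both with slope $\gamma$. So we can choose $u_1,u_2\in(0,1)$ with $a_1a_2\neq0$. Recoding $X$ if necessary, assume $\kappa=\gamma/(a_1a_2)>0$. For small $\varepsilon$, set
$$P(A=1|Y_1)=\frac12+\frac{\varepsilon(Y_1-u_1)}{a_1u_1(1-u_1)},\qquad P(C=1|Y_2)=\frac12+\frac{\varepsilon(Y_2-u_2)}{a_2u_2(1-u_2)}.$$

Evidence below $X$ that gives it posterior $x$ multiplies the law of $(Y_1,Y_2)$ by $1+t(F-m)$, where $t=(x-m)/(m(1-m))$. The table of $(A,C)$ is then $R_\varepsilon(t,t,d_t)$, with $d_t=t(\kappa-t)$. Let $f(t)$ be the value of $\phi$ at this table, and fix $0<s<t<\min(\kappa/2,1/m)$.

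Take $t'<s'<0$ close to zero. By splitting twice, we can let $Z'$ produce the parameters $t',t$ and let $Z$ produce $s',s$. The assumed inequality says that the secant of $f$ over $[s',s]$ is no higher at $0$ than the secant over $[t',t]$. Letting $s'\downarrow t'$ gives
$$\frac{f(s)-f(t')}{s-t'}\le\frac{f(t)-f(t')}{t-t'}.$$
Letting $t'\uparrow0$ gives $f(s)/f(t)\le s/t$. By Lemma 9.1,
$$\Phi_\varepsilon(d_s)/\Phi_\varepsilon(d_t)\le s/t+o(1).$$

On the other hand, $0<d_s<d_t$. Concavity on the chord with parameter $L$, together with Lemma 9.1, gives
$$\Phi_\varepsilon(d_s)/\Phi_\varepsilon(d_t)\ge x_L(d_s)/x_L(d_t)-o(1).$$
As $L\to\infty$, the ratio $x_L(d_s)/x_L(d_t)$ tends to $s(\kappa-s)/(t(\kappa-t))$, which exceeds $s/t$. This is a contradiction. □

**Proof of Theorem 4(b).** Suppose $\phi$ is valid and satisfies the inequality. Let $u=P(Y_1=1)$. The quantity $e=P(X=1|Y_2=1)-P(X=1|Y_2=0)$ is affine in $u$ with slope $\gamma$, so we can choose $u$ with $e\ne0$.

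When $P(Y_2=1)=w$, the risk difference of $X$ on $Y_1$ is $\Delta(w)=\Delta(0)+\gamma w$. Recoding $Y_1$ if necessary, choose an interval $[w_0,w_1]\subset(0,1)$ on which $\Delta>0$.

Isolate a stratum with $l_0=1/2$ and $l_1\neq l_0$. Its probability $n(w)$ is affine in $w$, with slope $n'=(l_1-l_0)e\neq0$. The table of $(Y_1,X)$ in this stratum is an affine function of $\tau=1/n(w)$, and its determinant is
$$u(1-u)l_0l_1\frac{\Delta(w)}{n(w)^2}=u(1-u)l_0l_1\Big[\frac{\gamma}{n'}\,\tau+\Big(\Delta(0)-\frac{\gamma\,n(0)}{n'}\Big)\tau^2\Big].$$
Take $l_1$ close to $l_0$, on the side where $\gamma/n'>0$. Then the coefficient of $\tau^2$ is negative. Let $d_0,d_1>0$ be the determinants of the tables at $w_0$ and $w_1$, and let $d$ be the determinant of their average. Strict concavity gives $d>(d_0+d_1)/2$.

Set $P(A=1|Y_1)=\frac12+\varepsilon(Y_1-\frac12)$ and $P(C=1|X)=\frac12+\varepsilon(X-\frac12)$. This maps a table $(p,q,\delta)$ of $(Y_1,X)$ linearly to the table $R_\varepsilon(p-\frac12,q-\frac12,\delta)$ of $(A,C)$.

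Let $P(Y_2=1|Z'=z)=w_z$. Choose the law of $Z'$ so that its values are equally likely given $B=00$, and take $Z$ independent of $Z'$. The strata that reveal $X$ contribute zero. The assumed inequality and Lemma 9.1 then give
$$\Phi_\varepsilon(d)\le(1+o(1))\,\tfrac12\big(\Phi_\varepsilon(d_0)+\Phi_\varepsilon(d_1)\big).$$

On the chord with parameter $L$, let $\bar d$ be the rescaled covariance midway between $x_L(d_0)$ and $x_L(d_1)$. It tends to $(d_0+d_1)/2$ as $L\to\infty$, so we can fix $L$ with $\bar d<d$. Concavity on this chord gives
$$\tfrac12\big(\Phi_\varepsilon(d_0)+\Phi_\varepsilon(d_1)\big)\le(1+o(1))\,\Phi_\varepsilon(\bar d).$$
Finally, $\phi$ is convex on the tangent line $R_\varepsilon(t,-t,t^2)$ and vanishes at $t=0$. Hence
$$\Phi_\varepsilon(\bar d)\le(1+o(1))\sqrt{\bar d/d}\ \Phi_\varepsilon(d).$$
Since $\Phi_\varepsilon(d)>0$ and $\bar d<d$, these three inequalities are contradictory for small $\varepsilon$. □
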